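# The Limits of Human Guardrails on Algorithmic Decisions with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hu and Li (2022) show that clipping an algorithmic decision to bounds set by a human can help, even with unlimited data, when the data are contaminated or the model is misspecified. We determine how large this benefit can be for a least-squares prediction driven additively by $d$ independent factors. For fixed bounds, the largest removable fraction of the loss is generically $\exp(-(a+o(1))d^{1/3})$, with an explicit constant $a$. This holds even when the observed covariates determine the optimal decision exactly. For bounds that depend on the covariates, we find the exponent up to constant factors. It is $\min\{d^{1/3},\sqrt{d/k}\}$ if the analyst inspects $k$ factors, $\min\{d^{1/3},d/k^2\}$ if she uses any number of rules on $k$ factors each, and $\min\{d^{1/3},d/\log^2M\}$ if she uses $M$ if–then rules on discrete factors. Each limit comes with a matching construction.

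## 1. Introduction

A grocery chain buys software that forecasts demand from a long list of inputs, such as weather readings, promotion records and traffic counts. Some inputs are recorded incorrectly, and others enter the model in the wrong form. The planner cannot rebuild the software. She can, however, enter a cap and a floor on the forecast, and add rules such as "if it rains on a Monday, forecast at most 400 units."

Chen, Hu and Li (2022), henceforth CHL, give a framework for such guardrails. They find that a guardrail adds little to a consistent algorithm, but can help when the algorithm's error survives large samples. For regression on contaminated data, their Theorems 3 and 4 give conditions under which the benefit is nonnegative. These theorems do not say how large the benefit can be, or how far the bounds can be tightened.

We ask what fraction of the algorithm's loss the best guardrail can remove. The analyst is allowed to know the distribution of the data and to consult uncontaminated inputs. When the prediction aggregates $d$ independent factors, we obtain three answers.

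- **A lower bound on the loss.** With simple rules, the benefit is at most of order $d\exp(-cd^{1/3})$, while the loss itself can be of order $d$. A simple guardrail that does no harm can almost never bind (Theorem 1).
- **The best fixed bounds.** Generically, a cap starts to help at a distance of order $d^{2/3}$ from the mean prediction. We find the leading constants of this threshold and of the logarithm of the optimal benefit (Theorem 2).
- **The best covariate-dependent bounds.** To remove a fixed share of the loss, the analyst must inspect a fixed share of the factors, use rules involving order $\sqrt d$ factors, or write $\exp(\Omega(\sqrt d))$ if–then rules. Each of these resources suffices for some fixed share (Theorem 3).

The obstacle is the act of clipping. An analyst who sees $k=\sqrt d$ factors can remove a fraction $d^{-1/2}$ of the loss by adding a correction to the forecast. If she must express the same knowledge as a cap and a floor, the best she can remove is $\exp(-\Theta(d^{1/4}))$.

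## 2. Related Literature

This work draws on three streams of research. The first studies human–AI collaboration, and CHL is the closest paper. We use the numbering of their arXiv version. Ibrahim et al. (2021) and Alur et al. (2024) improve predictions by treating human judgment as an adjustment or a regressor. Iakovlev and Liang (2024) study the value of an evaluator who tailors a limited set of covariates to each case. Gan and Li (2026) design guardrails on multidimensional actions of an AI with a constant bias. We study a scalar decision with many inputs, and restrict the human to clipping. We know of no earlier rates for this problem.

The second stream shows that the regression of one high-dimensional projection on another is typically almost linear (Hall and Li 1993, Leeb 2013). This suggests that transforming a least-squares prediction gains little. No bound that covers all transformations can yield our rates, however, because a quadratic transformation already removes a fraction of order $1/d$ (Section 4.1).

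The third stream concerns Boolean formulas. Short rules have low average sensitivity (Boppana 1997). Random formulas of the kind introduced by Talagrand (1996) approximate majority with width of order $\sqrt d$ (O'Donnell and Wimmer 2007). The scale $\sqrt d$, the deletion of long rules and our random rulebook all come from this literature. We also borrow the chain argument for anti-concentration (Erdős 1945, Lubell 1966), the reduction to two-point variables (Kolmogorov 1958) and exponential tilting (Cramér 1938). The main new step is to compare the error a guardrail detects with the size of the corrections it is forced to make (Lemmas 1 and 2).

## 3. A Framework for Guardrails with Many Covariates

The optimal decision $x^*$ depends on independent factors $\xi_1,\dots,\xi_d$. As in the prediction problem of CHL, the loss is $l(x)=(x-x^*)^2$.

**Algorithmic decision.** The algorithm outputs $X_a$ and makes the error $\Delta=X_a-x^*$. We place the origin at $\mathbb E[X_a]$.

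**Assumption 1.** *We have*
$$X_a=\sum_{j=1}^dA_j,\qquad \Delta=b+\sum_{j=1}^dD_j,$$
*where $b$ is a constant and $A_j,D_j$ are mean-zero functions of $\xi_j$ with values in $[-1,1]$. Moreover, $\operatorname{Var}(X_a)\ge\sigma^2d$ for some $\sigma\in(0,1]$.*

Write $\gamma=\operatorname{Cov}(X_a,\Delta)$. Suppose the algorithm is ordinary least squares (OLS) with an intercept, trained on unlimited data from the deployment distribution, with responses equal to $x^*$ plus independent mean-zero noise. The normal equations then give $b=\gamma=0$, even under measurement error, omitted variables or a wrong functional form. The observed covariates may be correlated, since several can load on the same factor.

**Human knowledge.** A guardrail is a pair $X_h^l\le X_h^u$, where the floor may be $-\infty$ and the cap may be $+\infty$. We consider four kinds.

- *Fixed bounds.* The floor and the cap are constants.
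- *Attention $k$.* The analyst inspects $k$ factors one at a time, choosing each in light of what she has seen. The bounds are arbitrary functions of her observations.
- *A $k$-rulebook.* The cap is the minimum of finitely many rules. Each rule is an arbitrary function of at most $k$ factors, with values in $(-\infty,\infty]$. The floor is defined symmetrically as a maximum. Fixed bounds are the case $k=0$.
- *$M$ if–then rules.* Each rule imposes a constant cap or floor when $\xi_j\in C_j$ for all $j$, where the sets $C_j$ are arbitrary. The tightest applicable bounds are used.

Some restriction of this kind is necessary, because $X_h^l=X_h^u=x^*$ would remove all of the loss. In particular, the bounds are not computed from $X_a$ itself.

**Safeguarded decision.** The firm implements $\hat X=\min\{\max\{X_a,X_h^l\},X_h^u\}$. The benefit is $\mathcal B=\mathbb E[l(X_a)]-\mathbb E[l(\hat X)]$.

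**Example 1 (Contamination in covariates).** Let $Z_j$ be fair signs, and let $U_j$ equal $4$ with probability $0.01$ and $0$ otherwise, all independent. The optimal decision is $x^*=\sum_jZ_j$, and the algorithm observes $W_j=Z_j+U_j$. OLS gives
$$X_a=\lambda\sum_j(W_j-0.04),\qquad \lambda=\frac1{1+\operatorname{Var}(U_1)}\approx0.863,$$
with loss $(1-\lambda)d$. After a change of units, Assumption 1 holds with $\xi_j=W_j$. The entire loss is avoidable, because $W_j\in\{-1,1,3,5\}$ determines $Z_j$. For $d=1$, the guardrail $[-1,1]$ lowers the loss from about $0.137$ to about $0.040$.

Theorem 4 of CHL does not cover this example. It assumes $\mathbb E[UU^\top]\beta=0$ for the true coefficient vector $\beta$, which forces $U^\top\beta=0$ almost surely. Its further requirement that $U^\top\beta$ be sometimes nonzero can therefore hold only if the errors in training and deployment have different laws. The next theorem allows such a shift through $b$ and $\gamma$.

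**Theorem 1 (Lower bound on the safeguarded loss).** *Suppose Assumption 1 holds, and let*
$$R=\max\{d^{1/3},\ k,\ |b|,\ \sqrt{\gamma_+}\}.$$
*There are constants $c,C>0$, depending only on $\sigma$, such that every $k$-rulebook satisfies*
$$\mathbb E[l(\hat X)]\ \ge\ \mathbb E[l(X_a)]+\tfrac14\mathbb E[(\hat X-X_a)^2]-C(d+b^2)e^{-cd/R^2}.\tag{1}$$
*Moreover, if $\mathcal B\ge0$, then $\mathbb P(\hat X\ne X_a)\le Ce^{-cd/R^2}$.*

Apart from the last term, the firm loses at least a quarter of the mean squared override. For OLS and $k\le d^{1/3}$, that term is $Cde^{-cd^{1/3}}$. The number of rules is unrestricted, so the rulebook as a whole may read every factor. The theorem also covers CHL's contamination in response, where $D_j=0$ and $b$ is the mean contamination.

Section 4 shows that the terms $d^{1/3}$ and $k$ in $R$ are needed. So are the other two.

**Example 2 (Tightness in $b$ and $\gamma$).** Let the $A_j$ be fair signs. If $\Delta=b\in(0,\sqrt d]$, some fixed cap has benefit at least $de^{-20d/b^2}$. If $\Delta=\gamma X_a/d$ with $4\le\gamma\le d$, some fixed cap has benefit at least $de^{-20d/\gamma}$.

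## 4. The Best Possible Human Augmentation

We now fix the law of a single factor and let $d$ grow.

**Assumption 2.** *Assumption 1 holds with $b=\gamma=0$. The factors are identically distributed, and $(A_j,D_j)$ is the same function $(A,D)$ of each factor. Neither the law nor this function depends on $d$, and $\mathbb E[A^2]=\sigma^2$.*

Let $\kappa_r=\mathbb E[A^rD]$. Reversing the sign of all decisions exchanges caps with floors and reverses the sign of $\kappa_2$, so we take $\kappa_2\ge0$. The *value* $V$ of a class of guardrails is the supremum of $\mathcal B/\mathbb E[l(X_a)]$ over that class.

### 4.1. Fixed Bounds

The generic case is $\kappa_2>0$. Symmetric covariates with symmetric contamination give $\kappa_2=0$, and we treat that case when $\kappa_3>0$.

**Theorem 2 (Optimal fixed bounds).** *Suppose Assumption 2 holds. Let $r=2$ if $\kappa_2>0$, and let $r=3$ if $\kappa_2=0<\kappa_3$. In either case, put*
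$$u_*=\sigma^2\left(r!\,d^{\,r}/\kappa_r\right)^{1/(r+1)}.$$

*(i) For every $\varepsilon\in(0,1)$ and all large $d$, each cap $u\le(1-\varepsilon)u_*$ has strictly negative benefit, and the cap $(1+\varepsilon)u_*$ has strictly positive benefit.*

*(ii) As $d\to\infty$, the value of two-sided fixed bounds satisfies*
$$\log\frac1V\sim\frac{u_*^2}{2\sigma^2d}=\begin{cases}\sigma^2\big(d/(2\kappa_2^2)\big)^{1/3},&r=2,\\[3pt]\sigma^2\big(3d/(2\kappa_3)\big)^{1/2},&r=3.\end{cases}$$

The intuition for $r=2$ is as follows. A prediction near a high level $u$ is too large by about $\kappa_2u^2/(2\sigma^4d)$ on average. A cap at $u$ cannot choose the size of its correction. It removes the whole overshoot, which averages about $\sigma^2d/u$. The cap overcorrects until these two quantities meet, which happens at $u_*$.

In Example 1, $x^*$ ranges over $[-d,d]$. Conditions of the type in CHL would keep the cap within a constant of $d$ or above it. If only the expected loss matters, the cap can be lowered to about $1.48d^{2/3}$ and no further. The value is then $\exp(-(a+o(1))d^{1/3})$ with $a\approx1.26$, compared with more than 70% at $d=1$.

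Other corrections based on $X_a$ alone do much better. Since $\mathbb E[\Delta X_a^2]=d\kappa_2$ and $\operatorname{Var}(X_a^2)\le3d^2$, subtracting the best multiple of $X_a^2-\sigma^2d$ removes at least a fraction $\kappa_2^2/(3d)$ of the loss.

### 4.2. Bounds with Covariate Information

**Theorem 3 (Optimal covariate-dependent bounds).** *Suppose Assumption 2 holds with $\kappa_2>0$. There are constants $c,C,d_0>0$, independent of $d$, $k$ and $M$, such that*
$$ce^{-C\Gamma}\le V\le Ce^{-c\Gamma}$$
*for all $d\ge d_0$, $1\le k\le d$ and $M\ge2$, where $\Gamma$ is given below.*

| Guardrail | $\Gamma$ |
|---|---|
| (i) Attention $k$ | $\min\{d^{1/3},\sqrt{d/k}\}$ |
| (ii) $k$-rulebook | $\min\{d^{1/3},d/k^2\}$ |
| (iii) $M$ if–then rules, with finitely valued factors | $\min\{d^{1/3},d/\log^2M\}$ |

All three classes share a first threshold. Until $k$ or $\log M$ exceeds order $d^{1/3}$, covariate information can change only the constant in the exponent. Beyond that point the classes separate. A rulebook reaches a constant value at $k\asymp\sqrt d$, whereas direct inspection needs $k\asymp d$. For comparison, subtracting $D_1+\dots+D_k$ from $X_a$ removes exactly a fraction $k/d$ of the loss.

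## 5. Conclusion

A persistent algorithmic error does not by itself make a guardrail valuable. In Example 1, clipping repairs most of an error that has one source, and almost none of an error spread over many. When errors are spread out, simple guardrails are substantially useful only if the algorithm also has a systematic bias or overreaction, measured by $b$ and $\gamma$.

Three questions remain open. First, our results concern squared loss and additive independent factors, and do not address the pricing cases of CHL. Second, Theorem 3 identifies the exponents only up to constants. Third, our constants are not optimized, so guidance for moderate $d$ would need sharper finite-dimensional bounds.

## References

Alur R, Raghavan M, Shah D (2024) Human expertise in algorithmic prediction. arXiv:2402.00793.

Boppana RB (1997) The average sensitivity of bounded-depth circuits. *Inform. Process. Lett.* 63:257–261.

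Chen N, Hu M, Li W (2022) Algorithmic decision-making safeguarded by human knowledge. arXiv:2211.11028.

Cramér H (1938) Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* 736:5–23.

Erdős P (1945) On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51:898–902.

Gan T, Li Y (2026) AI alignment: Incomplete communication and guardrail design. arXiv:2612.31995.

Hall P, Li KC (1993) On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21:867–889.

Iakovlev A, Liang A (2024) The value of context: Human versus black box evaluators. arXiv:2402.11157.

Ibrahim R, Kim SH, Tong J (2021) Eliciting human judgment for prediction algorithms. *Management Sci.* 67:2314–2325.

Kolmogorov AN (1958) Sur les propriétés des fonctions de concentrations de M. P. Lévy. *Ann. Inst. H. Poincaré* 16:27–34.

Leeb H (2013) On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* 41:464–483.

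Lubell D (1966) A short proof of Sperner's lemma. *J. Combin. Theory* 1:299.

O'Donnell R, Wimmer K (2007) Approximation by DNF: Examples and counterexamples. *Proc. ICALP*, 195–206.

Talagrand M (1996) How much are increasing sets positively correlated? *Combinatorica* 16:243–258.

# Appendix

Constants $c,C$ may change from line to line. Because $X_h^l\le X_h^u$, the cap and the floor bind on disjoint events. Their benefits therefore add, as do their squared overrides. By symmetry, it suffices to analyze a cap. Write $H=X_a-X_h^u$ and $h=H_+$. The benefit of the cap is
$$2\mathbb E[\Delta h]-\mathbb E[h^2].\tag{2}$$
We assume $\mathbb E[h^2]<\infty$, since otherwise the safeguarded loss is infinite and there is nothing to prove.

For $\theta>0$, let $\mathbb P_\theta$ be the law with density $e^{\theta X_a}/\mathbb E[e^{\theta X_a}]$. The factors remain independent under $\mathbb P_\theta$.

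## A. Proofs in Section 3

For a $k$-rulebook, call the first rule attaining the minimum *active*. Let $S$ be the set of factors it uses, so $|S|\le k$. The first lemma bounds the error that a rulebook can detect.

**Lemma 1.** *Under Assumption 1,*
$$\mathbb E[\Delta h]\le(|b|+k)\mathbb E[h]+(\gamma_++2k)\mathbb P(H>0)+2d\,\mathbb P(|H|\le2).$$

**Proof.** Define $H^j$ as $H$, but with all rules that use factor $j$ deleted. Then $H^j\le H$, with equality if $j\notin S$. Hence $\sum_j(h-H^j_+)\le kh$, and
$$\mathbb E[\Delta h]\le(|b|+k)\mathbb E[h]+\sum_j\mathbb E[D_jH^j_+].$$
The variable $T_j=H^j-A_j$ is independent of $\xi_j$. Thus $\mathbb E[D_jH^j_+]=\mathbb E[g_j(T_j)]$, where $g_j(t)=\mathbb E[D_j(t+A_j)_+]$.

Let $\gamma_j=\mathbb E[A_jD_j]$, so that $\sum_j\gamma_j=\gamma$. Since $\mathbb E[D_j]=0$, we have $g_j(t)=0$ for $t\le-1$ and $g_j(t)=\gamma_j$ for $t\ge1$. For every $t$,
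$$|g_j(t)|=\big|\mathbb E[D_j((t+A_j)_+-t_+)]\big|\le1.$$
The difference $g_j(T_j)-\gamma_j\mathbb I(H>0)$ is therefore at most $2$. It vanishes if $H<-2$, because then $T_j<-1$. It also vanishes if $H>2$ and $j\notin S$, because then $T_j>1$. Summing over $j$ gives
$$\sum_jg_j(T_j)\le\gamma\,\mathbb I(H>0)+2d\,\mathbb I(|H|\le2)+2k\,\mathbb I(H>2).$$
Taking expectations completes the proof. ∎

The second lemma says that a rulebook which binds must also make large corrections.

**Lemma 2.** *Under Assumption 1, let $L$ be an integer with $\max\{k,8/\sigma\}\le L\le\sigma\sqrt d/8$, and let $\eta=2\exp(-\sigma^2d/(256L^2))$. Then*
$$\mathbb P(H>0)\le\frac{8\,\mathbb E[h^2]}{(\sigma L)^2}+\eta,\qquad \mathbb P(|H|\le2)\le\frac{1280\,\mathbb E[h^2]}{(\sigma L)^3}+\eta.$$

**Proof.** *Step one: reduction to a cube.* Generate each $\xi_j$ by drawing two independent copies and selecting one with a fair coin. Let $J$ contain the indices whose two values of $A_j$ differ by at least $\sigma$, and let $m=|J|$.

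The expected sum of the squared differences is at least $2\sigma^2d$ and at most $\sigma^2d+4\mathbb E[m]$. Hence $\mathbb E[m]\ge\sigma^2d/4$. By Hoeffding's inequality,
$$\mathbb P(m<\sigma^2d/8)\le e^{-\sigma^4d/32}\le\eta/2.$$
Condition on all the pairs and on the coins outside $J$, and suppose $m\ge\sigma^2d/8$. In particular, $m\ge8L^2$. It suffices to prove the conditional inequalities with $\eta/2$ in place of $\eta$.

*Step two: a random chain.* Start with every factor in $J$ at the copy with the lower $A_j$. Switch these factors to their other copies in a uniformly random order. Let $H_i$ and $h_i$ be the values after $i$ switches, and let $w_i=2^{-m}\binom mi$. For every nonnegative $f$,
$$\mathbb E[f(H)]=\sum_{i=0}^mw_i\,\mathbb E[f(H_i)].$$

Call $i$ *good* if $i\le m/2+m/(8L)$. By Hoeffding's inequality, the other levels have total weight at most $e^{-m/(32L^2)}\le\eta/2$. If $i$ is good, then $i+L\le m/2+m/(4L)$. So $w_{n+1}/w_n=(m-n)/(n+1)\ge1-1/L$ for $n<i+L$, which gives
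$$w_{i+s}\ge w_i/4\qquad(0\le s\le L).\tag{3}$$

Call a good level $i$ *stable* if the next $L$ switches avoid the factors of the rule active at level $i$. Given the first $i$ switches, stability fails with probability at most $kL/(m-i)\le4L^2/m\le1/2$. After a stable level, that rule keeps its value for $L$ steps, while each switch raises $X_a$ by at least $\sigma$. Thus
$$H_{i+s}\ge H_i+\sigma s\qquad(0\le s\le L).\tag{4}$$

*Step three: the first inequality.* By (3) and (4),
$$\mathbb E[h^2]\ge\sum_{i\text{ good}}w_{i+L}\mathbb E[h_{i+L}^2]\ge\frac{(\sigma L)^2}{8}\sum_{i\text{ good}}w_i\,\mathbb P(H_i>0).$$
The last sum is at least $\mathbb P(H>0)-\eta/2$.

*Step four: the second inequality.* Let $\mathcal I$ be the set of stable levels with $|H_i|\le2$. Assign to each $i\in\mathcal I$ the levels $n$ with $L/2\le n-i\le L$. There are at least $L/2$ of them, and each has $h_n\ge\sigma L/2-2\ge\sigma L/4$.

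If $i<i'\le i+L$ both lie in $\mathcal I$, then (4) gives $i'-i\le4/\sigma$. Each level $n$ is therefore assigned at most $1+4/\sigma\le5/\sigma$ times. Using (3),
$$\sum_nw_nh_n^2\ge\frac\sigma5\cdot\frac L2\cdot\frac14\cdot\frac{(\sigma L)^2}{16}\sum_{i\in\mathcal I}w_i=\frac{(\sigma L)^3}{640}\sum_{i\in\mathcal I}w_i.$$
The expectation of the last sum is at least $\frac12\big(\mathbb P(|H|\le2)-\eta/2\big)$. ∎

**Proof of Theorem 1.** First suppose $R\le\sigma^2\sqrt d/328$. We have $|b|+k\le2R$ and $\gamma_++2k\le3R^2$. Also, $4Rh\le h^2/2+8R^2\,\mathbb I(H>0)$. By Lemma 1, the benefit (2) is at most
$$14R^2\,\mathbb P(H>0)+4d\,\mathbb P(|H|\le2)-\tfrac12\mathbb E[h^2].$$
Lemma 2 applies with $L=\lceil40R/\sigma\rceil\le41R/\sigma$. Since $R^2\le d\le R^3$, the display is at most
$$(0.07+0.08-0.5)\mathbb E[h^2]+18d\eta.$$
Adding the floor gives $\mathcal B\le36d\eta-\frac14\mathbb E[(\hat X-X_a)^2]$, which proves (1).

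If $\mathcal B\ge0$, it follows that $\mathbb E[(\hat X-X_a)^2]\le144d\eta$. Applying Lemma 2 to both bounds gives $\mathbb P(\hat X\ne X_a)\le(d/R^2+2)\eta\le Ce^{-cd/R^2}$.

Now suppose $R>\sigma^2\sqrt d/328$, so that $e^{-cd/R^2}$ is bounded below. The probability bound holds after enlarging $C$. Inequality (1) follows from $\mathbb E[\Delta^2]\le d+b^2$ and $2\Delta v-v^2\le\frac43\Delta^2-\frac14v^2$, with $v=X_a-\hat X$. ∎

The next lemma produces beneficial caps. We use it for Example 2 and for Theorem 3.

**Lemma 3.** *Suppose Assumption 1 holds and $\mathbb E[\Delta^2]\le d$. Let $F$ be an event with $\mathbb E_\theta[(\theta\Delta-1)\mathbb I(F)]\ge\delta>0$. Then, for some constant $u$, the cap equal to $u$ on $F$ and $+\infty$ elsewhere has benefit at least $\delta^2de^{-5\theta^2d}$.*

**Proof.** Let $B(u)$ be the benefit of this cap. For $n=1,2$, we have $\int e^{\theta u}(x-u)_+^n\,\mathrm du=n!\,e^{\theta x}/\theta^{n+1}$. Since $\mathbb E[e^{\theta X_a}]\ge1$,
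$$\int e^{\theta u}B(u)\,\mathrm du=\frac2{\theta^3}\mathbb E\big[e^{\theta X_a}(\theta\Delta-1)\mathbb I(F)\big]\ge\frac{2\delta}{\theta^3}.$$
By the Cauchy–Schwarz inequality and Hoeffding's lemma,
$$\int e^{2\theta u}B(u)_+\,\mathrm du\le\frac{\mathbb E[|\Delta|e^{2\theta X_a}]}{2\theta^2}\le\frac{\sqrt d\,e^{4\theta^2d}}{2\theta^2}=:Q.$$
Define $u_1$ by $e^{\theta u_1}=Q\theta^3/\delta$. The range $u>u_1$ contributes at most $\delta/\theta^3$ to the first integral, so the range $u\le u_1$ contributes at least $\delta/\theta^3$. The weight $e^{\theta u}$ has total mass $Q\theta^2/\delta$ on the latter range. Hence some $u$ satisfies
$$B(u)\ge\frac{\delta^2}{Q\theta^5}=\frac{2\delta^2de^{-4\theta^2d}}{(\theta\sqrt d)^3}.$$
The claim follows from $x^3\le e^{x^2}$. ∎

**Proof of Example 2.** Let $F$ be the sure event. In the first case, take $\theta=2/b$. In the second, take $\theta=2/\sqrt\gamma\le1$, so that $\theta\,\mathbb E_\theta[\Delta]=\theta\gamma\tanh\theta\ge\theta^2\gamma/2=2$. In both cases Lemma 3 applies with $\delta=1$. ∎

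## B. Proofs in Section 4.1

Let $B(u)$ now denote the benefit of the fixed cap $u$. Define
$$\psi(\theta)=\log\mathbb E[e^{\theta A}],\qquad u(\theta)=d\psi'(\theta),\qquad I(\theta)=\theta u(\theta)-d\psi(\theta).$$
The function $u(\cdot)$ is continuous and increasing. As $\theta\to0$, we have $u(\theta)\sim\sigma^2d\theta$ and $I(\theta)\sim\sigma^2d\theta^2/2$. The next lemma needs no smoothness of the law of $A$.

**Lemma 4.** *Suppose Assumption 2 holds, and either $r=2$, or $r=3$ and $\kappa_2=0$. The sign of $\kappa_r$ is arbitrary. Let $\theta=\theta_d$ satisfy $\theta\sqrt d\to\infty$ and $\theta^3\sqrt d\to0$. With $K=2e^{-I(\theta)}/(\theta^3\sigma\sqrt{2\pi d})$,*
$$\mathbb E[(X_a-u(\theta))_+^2]=K(1+o(1)),$$
$$B(u(\theta))=K\Big[\Big(\frac{\kappa_r}{r!}+o(1)\Big)d\theta^{r+1}-1+o(1)\Big].\tag{5}$$

**Proof.** Put $z=\theta+iy$ and
$$\varphi(y)=\mathbb E_\theta[e^{iy(A-\psi'(\theta))}],\qquad\chi(y)=\mathbb E_\theta[De^{iy(A-\psi'(\theta))}].$$
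For $n=1,2$, the inversion formula $x_+^n=\frac{n!}{2\pi}\int e^{zx}z^{-n-1}\,\mathrm dy$ converges absolutely. With $u=u(\theta)$, it gives
$$\mathbb E[(X_a-u)_+^2]=\frac{e^{-I(\theta)}}\pi\int\frac{\varphi^d}{z^3}\,\mathrm dy,\qquad 2\mathbb E[\Delta(X_a-u)_+]=\frac{e^{-I(\theta)}}\pi\int\frac{d\,\chi\,\varphi^{d-1}}{z^2}\,\mathrm dy.\tag{6}$$
By Taylor's theorem, there is a fixed $\delta>0$ such that $|\varphi(y)|\le e^{-\sigma^2y^2/4}$ for $|y|\le\delta$ and all small $\theta$.

*Step one: $|y|\le\delta$.* Substitute $y=t/\sqrt d$. For fixed $t$, we have $z/\theta\to1$, and both $\varphi^d$ and $\varphi^{d-1}$ tend to $e^{-\sigma^2t^2/2}$. Also, $1\le|z/\theta|\le1+|t|$ for large $d$. Because $\mathbb E[A^nD]=0$ for $n<r$,
$$\chi(y)=e^{-\psi(\theta)-iy\psi'(\theta)}\,\mathbb E[De^{zA}],\qquad\mathbb E[De^{zA}]=\frac{\kappa_r}{r!}z^r+O(|z|^{r+1}).$$
By dominated convergence, this range contributes
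$$\frac{\sqrt{2\pi}}{\sigma\theta^3\sqrt d}(1+o(1))\qquad\text{and}\qquad\frac{\sqrt{2\pi}}{\sigma\theta^3\sqrt d}\Big(\frac{\kappa_r}{r!}+o(1)\Big)d\theta^{r+1}$$
to the two integrals in (6).

*Step two: $|y|>\delta$.* This range contributes $O(1)=o(1/(\theta^3\sqrt d))$ to the first integral.

For the second, let $T(y)=(1-|y|/\delta)_+$, whose Fourier transform $\hat T$ is nonnegative. The function $|\varphi|^{2n}$ is the characteristic function of some random variable $Y$. For every $y_0$,
$$\int T(y-y_0)|\varphi(y)|^{2n}\,\mathrm dy=\mathbb E[e^{iy_0Y}\hat T(Y)]\le\mathbb E[\hat T(Y)]=\int T|\varphi|^{2n}\,\mathrm dy\le\frac C{\sqrt n}.$$
Take $n=\lfloor(d-1)/4\rfloor$ and sum over intervals of length $\delta$. This yields
$$\int_{|y|>\delta}|\varphi|^{(d-1)/2}y^{-2}\,\mathrm dy\le C/\sqrt d.$$
The Cauchy–Schwarz inequality gives $|\chi|\le|\mathbb E_\theta[D]|+\sqrt{1-|\varphi|^2}$, and $\mathbb E_\theta[D]=O(\theta^r)$. Since $\sqrt{1-x^2}\,x^{(d-1)/2}\le C/\sqrt d$ on $[0,1]$,
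$$|\chi||\varphi|^{(d-1)/2}\le C(\theta^r+d^{-1/2}).$$
This range thus contributes $O(\theta^r\sqrt d+1)$ to the second integral. Multiplied by $\theta^3\sqrt d$, this is $o(d\theta^{r+1})+o(1)$. Combining the two steps with (2) proves the lemma. ∎

**Proof of Theorem 2.** Let $\theta_*=u_*/(\sigma^2d)$, so that $\kappa_rd\theta_*^{r+1}/r!=1$. For any fixed $\tau>0$, Lemma 4 applies to every sequence in $[\tau d^{-1/3},3\theta_*]$. It therefore holds uniformly on this interval.

Consider first a cap $u\le u(\tau d^{-1/3})$. The quantity $\mathbb E[(X_a-u)_+^2]$ is nonincreasing in $u$, so Theorem 1 and Lemma 4 give
$$B(u)\le Cde^{-cd^{1/3}}-\tfrac14e^{-(\sigma^2\tau^2/2+o(1))d^{1/3}}.$$
This is negative for a small fixed $\tau$ and all large $d$. For $u(\tau d^{-1/3})\le u\le(1-\varepsilon)u_*$, equation (5) gives $B(u)<0$. At $u=(1+\varepsilon)u_*$, it gives a positive benefit with
$$\log B(u)\sim-(1+\varepsilon)^2u_*^2/(2\sigma^2d).\tag{7}$$
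This proves (i).

For $u\ge(1-\varepsilon)u_*$, the Chernoff bound gives
$$B(u)\le\mathbb E[\Delta^2\,\mathbb I(X_a>u)]\le d^2\exp\Big(-\big((1-\varepsilon)^2+o(1)\big)\frac{u_*^2}{2\sigma^2d}\Big).$$
By (i), the right-hand side bounds the benefit of every cap. A floor becomes a cap after reversing signs, which replaces $\kappa_r$ by $\pm\kappa_r\le\kappa_r$. The same argument therefore bounds the benefit of every floor. Combine these bounds with (7), use $\mathbb E[l(X_a)]=d\,\mathbb E[D^2]$, and let $\varepsilon\to0$ to obtain (ii). ∎

## C. Proofs in Section 4.2

**Proof of Theorem 3.** The algorithm's loss is $d\,\mathbb E[D^2]\asymp d$. Since $\mathbb E[\Delta^4]\le3d^2$, every event $G$ satisfies
$$\mathbb E[\Delta^2\,\mathbb I(G)]\le2d\sqrt{\mathbb P(G)}.\tag{8}$$

*Step one: upper bounds on $V$.* Part (ii) follows directly from Theorem 1.

For (i), we may assume $k\le d/2$, since otherwise $\Gamma\le\sqrt2$ and $V\le1$ suffices. Let $b'$ be the sum of the inspected $D_j$. Although the inspection is adaptive, $b'$ is distributed as a sum of $k$ independent copies of $D$. Given the observations, the bounds are fixed and the other $d-k$ factors retain their joint law. After recentering, Assumption 1 holds conditionally with bias $b'$ and $\gamma=0$.

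Let $t=\max\{d^{1/3},(dk)^{1/4}\}$, so that $d/t^2=\Gamma$. When $|b'|\le t$, Theorem 1 bounds the conditional benefit by $Cde^{-c\Gamma}$. By Hoeffding's inequality, $\mathbb P(|b'|>t)\le2e^{-t^2/(2k)}\le2e^{-\Gamma/2}$. The benefit on this event is bounded by (8).

For (iii), let $\rho$ be the smallest probability of a value in the support of a factor. A condition $\xi_j\in C_j$ that is not almost sure has probability at most $1-\rho$. Delete all rules having more than
$$k=\lceil(\log M+d^{1/3})/\rho\rceil$$
such conditions. The event $G$ that some deleted rule applies has probability at most $Me^{-\rho k}\le e^{-d^{1/3}}$.

The remaining rules form a $k$-rulebook. Its decision $\hat X'$ equals $\hat X$ outside $G$ and always lies between $X_a$ and $\hat X$. By convexity, $l(\hat X')\le l(\hat X)+\Delta^2\,\mathbb I(G)$. Theorem 1 and (8) now give
$$\mathcal B\le Cde^{-cd/k^2}+2de^{-d^{1/3}/2}\le Cde^{-c\Gamma}.$$

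*Step two: preparation for the constructions.* By Theorem 2 and (7), a single fixed cap gives $V\ge e^{-Cd^{1/3}}$ in all three classes. This settles (i) and (ii) for $k<d^{1/3}$.

Since $\kappa_2>0$, there is $\theta_0>0$ such that, uniformly over $0<\theta\le\theta_0$,
$$\mathbb E_\theta[D]\ge0,\qquad\operatorname{Var}_\theta(D)\ge c,\qquad p:=\mathbb P_\theta(D>0)\in[c,1-c],$$
$$\nu:=\mathbb E_\theta[D\mid D>0]-\mathbb E_\theta[D\mid D\le0]\ge c.$$

*Step three: attention $k\ge d^{1/3}$.* Let $n=\lceil\sqrt{d/k}\rceil\le k$ and $s=\lfloor k/n\rfloor\ge k/(2n)$. Under $\mathbb P_\theta$, a centered sum $Y$ of $s$ copies of $D$ has $\mathbb E_\theta[Y^2]\asymp s$ and $\mathbb E_\theta[Y^4]\le Cs^2$. Hölder's inequality gives $\mathbb E_\theta[Y_+]=\frac12\mathbb E_\theta|Y|\ge c\sqrt s$. The Paley–Zygmund inequality then gives $\mathbb P_\theta(Y\ge c_1\sqrt s)\ge c_1$, with $c_1>0$ independent of $s$ and of $\theta\le\theta_0$.

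Put $t=c_1n\sqrt s$, $\theta=2/t$ and $F=\{\sum_{j\le ns}D_j\ge t\}$. This event depends on at most $k$ factors. Since $t^2\ge c\sqrt{dk}$, we have $\theta^2d\le C\sqrt{d/k}$, and $\theta\le\theta_0$ for large $d$. Splitting the sum into $n$ blocks and using $\mathbb E_\theta[D]\ge0$ gives
$$\mathbb E_\theta[(\theta\Delta-1)\mathbb I(F)]\ge\mathbb P_\theta(F)\ge c_1^n.$$
Lemma 3 yields $V\ge e^{-C\sqrt{d/k}}$, which completes (i).

*Step four: rulebooks with $d^{1/3}\le k\le\sqrt d$.* Fix $\theta\le\theta_0$. Draw $M_0=\lceil p^{-k}\rceil$ tuples independently and uniformly from $\{1,\dots,d\}^k$. Let $F$ be the event that, for some tuple, $D_j>0$ at every index $j$ of that tuple.

Let $N=\#\{j:D_j>0\}$. Given the factors, the probability of $F$ is $q(N)$, where
$$q(x)=1-\big(1-(x/d)^k\big)^{M_0}.$$
Under $\mathbb P_\theta$, we have $N\sim\operatorname{Bin}(d,p)$ and $\mathbb E_\theta[\Delta\mid N]=d\,\mathbb E_\theta[D]+\nu(N-pd)$. The average of $\mathbb E_\theta[\Delta\,\mathbb I(F)]$ over the tuples is therefore at least
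$$\nu\,\mathbb E_\theta[(N-pd)q(N)]=\nu\,d\,p(1-p)\,\mathbb E[q(N'+1)-q(N')],\tag{9}$$
where $N'\sim\operatorname{Bin}(d-1,p)$.

Suppose $|x-pd|\le2\sqrt d$, and write $y=(x/d)^k$. Since $k\le\sqrt d$, we have $M_0y\in[c,C]$ for large $d$. Since $M_0\to\infty$, we also have $y\le1/2$. Hence
$$q'(x)=\frac kx\,M_0y(1-y)^{M_0-1}\ge\frac{ck}d.$$
By Chebyshev's inequality, $[N',N'+1]$ lies in this range with probability at least $3/4$. As $q$ is nondecreasing, (9) is at least $c_2k$, with $c_2>0$ independent of $\theta\le\theta_0$.

Now choose $\theta=2/(c_2k)$, which is at most $\theta_0$ for large $d$. Some realization of the tuples has $\mathbb E_\theta[(\theta\Delta-1)\mathbb I(F)]\ge1$. Lemma 3 gives a cap with benefit at least $de^{-Cd/k^2}$. This cap consists of $M_0\le e^{C_0k}$ if–then rules, for a constant $C_0$, and each rule uses at most $k$ factors. For $k>\sqrt d$, use the construction with $\lfloor\sqrt d\rfloor$. This completes (ii).

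For (iii), set $k=\lfloor\min\{\sqrt d,(\log M)/C_0\}\rfloor$. If $k\ge d^{1/3}$, the construction uses at most $M$ rules and gives $V\ge ce^{-C\Gamma}$. Otherwise $\log M\le Cd^{1/3}$, so $\Gamma\asymp d^{1/3}$ and the fixed cap of step two suffices. ∎
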